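\documentclass[leqno,12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\setlist[enumerate]{noitemsep,topsep=2pt,leftmargin=*}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}
\newtheorem{ass}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\oJ}{\overline{J}}
\newcommand{\uJ}{\underline{J}}
\newcommand{\oV}{\overline{V}}
\newcommand{\uV}{\underline{V}}

\title{The First-Order Gap In The $\mathbb{L}^\infty/\mathbb{L}^1$ Duality\\ For Control-Affine Systems With Small Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

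\begin{document}
\maketitle

\begin{abstract}
For a deterministic control system, the least peak allowed by a budget and the least budget required by a cap are generalized inverses. We compute the defect of this duality under a Brownian or demographic noise of small size $\eps$. The system is control-affine, of any dimension, on a finite horizon. We assume that the state-constrained problem has a unique optimal control, and that its Pontryagin multiplier is normal and unique on every terminal subinterval. If the budget must hold almost surely, the least expected peak is $h_0+\kappa\eps+o(\eps)$, where $h_0$ is the deterministic value. The constant $\kappa$ is the value of a scalar Gaussian problem built from the multiplier, in which a cap is raised irreversibly to maintain a budget reserve. We characterize its positivity. For the Markov SIR epidemic with $N$ individuals and complete confinement allowed, the duality fails at order $N^{-1/2}$. For large budgets near the immunity threshold, the constant is asymptotically given by the largest zero of the fourth Hermite polynomial.
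\end{abstract}

\section{Introduction}

Let $x^{x_0,u}$ be the trajectory of a controlled system, and consider the value functions
\begin{align*}
\oV(x_0;g_0)&:=\inf_u\ \sup_{t}h(x^{x_0,u}(t))&&\text{subject to}\quad \int g(x^{x_0,u}(t),u(t))\,dt\le g_0,\\
\uV(x_0;h_0)&:=\inf_u\ \int g(x^{x_0,u}(t),u(t))\,dt&&\text{subject to}\quad \sup_t h(x^{x_0,u}(t))\le h_0.
\end{align*}
Goreac and Rapaport \cite{GR} proved that they are generalized inverses when they are lower semi-continuous, and that a unique optimal control for one problem also solves the other. To minimize a peak, it is then enough to find the cap that the budget can pay for and to enforce that cap at least cost.

This recipe requires the cost of a cap to be known in advance, which is no longer the case under noise. A cap set too low exhausts the budget, and the peak then escapes. A cap set too high cannot be corrected, because a running maximum never decreases. We solve the resulting stochastic problem to first order in the noise level $\eps$.

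We work with control-affine systems on a finite horizon $[0,T]$. We assume that the state-constrained problem has a unique optimal control and a unique multiplier, which is normal. Let $g_0=\uV(x_0;h_0)$, and let $\oV^\eps(x_0;g_0)$ be the least expected peak among non-anticipating controls that respect the budget almost surely. Theorem \ref{ThMain} gives the lower bound in
\begin{equation}\label{intro}
\oV^\eps(x_0;g_0)=h_0+\kappa\,\eps+o(\eps),\qquad
\kappa=\inf\Big\{\E y_T:\ \int y\,d\mu\ge B_T\ \text{a.s.}\Big\}.
\end{equation}
It gives equality when the multiplier is also unique on every terminal subinterval. Here $\mu$ is the normalized multiplier of the state constraint, $B$ is the integral of the costate against the limiting Gaussian noise, and $y$ ranges over adapted non-decreasing scalar processes. Thus the dual problem still determines the answer, in any dimension, but through its multiplier as well as its value.

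We show that $\kappa>0$ exactly when $B$ still fluctuates after the first time charged by $\mu$. The loss disappears if the budget is only imposed in expectation. The hypotheses on the multiplier are verified for unsaturated boundary arcs of first order. They are also verified for constraints of any order when the control is never saturated (Proposition \ref{PropCriteria}).

\medskip
Three lines of earlier work are close to ours.
\begin{enumerate}
\item The deterministic SIR problems are solved in \cite{AFG,Miclo} under a cap and in \cite{MR} under a budget, and \cite{MR2} treats other planar systems. Running maxima are studied by dynamic programming in \cite{BI} and, for diffusions, in \cite{BDR,HS}. We know of no earlier expansion of the form \eqref{intro}. In Fleming's theory of unconstrained problems \cite{Fleming}, the first correction in regions of smoothness has order $\eps^2$.
\item Gaussian corrections to a fluid optimum are known in other settings. The closest result that we know is due to Yan, Wang and Ying \cite{YWY}. It concerns discrete-time restless bandits, whose fluid limit is a finite linear program, and the correction is a multidimensional stochastic program. The use of dual variables to reduce the dimension recalls the workload formulations of \cite{HVM}. Here the deterministic problem is infinite-dimensional and need not be convex, and we assume neither a second-order condition nor smoothness of a value function.
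\item On a time grid, the problem defining $\kappa$ is a newsvendor problem with increasing prices and improving forecasts. Its threshold solution is known \cite{VWB,WAK}, and we rederive it through the link with optimal stopping \cite{KS}. Our explicit computation uses square-root boundaries and zeros of Hermite polynomials, a device that goes back to \cite{Davis,Shepp}.
\end{enumerate}

For the Markov SIR epidemic with $N$ individuals, complete confinement allows a cap to be enforced almost surely. Both problems then have a natural stochastic version on the infinite horizon. Theorem \ref{ThSIR} shows that, when the cap exceeds the initial prevalence, they fail to be inverse at order $N^{-1/2}$. When the budget is large and the plateau starts near the immunity threshold, the gap is asymptotically $\frac43\sqrt{3+\sqrt6}\approx3.11$ times the standard deviation of the increment of $B$ over the plateau.

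\medskip
Section \ref{SecPrelim} contains the assumptions and the three control problems. The expansion, the criteria on multipliers and the explicit values are proved in Section \ref{SecMain}. Section \ref{SecAppl} treats the epidemic.

\section{Preliminaries}\label{SecPrelim}

\subsection{Dynamics and Assumptions}

Fix $T>0$ and $x_0\in\R^n$, and write $\|\cdot\|$ for the supremum norm on $[0,T]$. A deterministic control is a measurable map $u:[0,T]\to U$. Given a bounded measurable path $w$, we say that the pair $(x,u)$ is \emph{driven by} $w$ if
\begin{equation}\label{dyn}
x(t)=x_0+\int_0^tf(x(s),u(s))\,ds+w(t),\qquad t\in[0,T].
\end{equation}
The case $w=0$ is the noise-free system. The peak and the cost of a pair are
\[
\oJ(x):=\sup_{t\le T}h(x(t)),\qquad \uJ(x,u):=\int_0^Tg(x(t),u(t))\,dt.
\]

\begin{ass}\label{ass1}\leavevmode
\begin{enumerate}
\item The set $U\subset\R^m$ is compact and convex, and $0\in U$.
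\item One has $f(x,u)=f_0(x)+F(x)u$ and $g(x,u)=\ell(x)\cdot u$. The maps $f_0,F,\ell,h$ are $C^2$ and bounded, with bounded derivatives of order one and two.
\item For some $c_0>0$, $|\nabla_xg|\le c_0\,g$ on $\R^n\times U$. In particular $g\ge0$.
\item We are given a bounded Lipschitz matrix field $\sigma$, finitely many vectors $e_l\in\R^n$, and bounded Lipschitz rates $r_l:\R^n\times U\to\R_+$ that are affine in $u$.
\end{enumerate}
\end{ass}

\begin{remark}\label{RemConvex}
Convex costs fit into this setting. Consider the dynamics $f_0+\alpha f_1$, with $\alpha$ in a compact interval containing $0$, and the cost $\ell_0(x)c(\alpha)$. Assume $\inf\ell_0>0$ and $c$ convex and continuous, with $c\ge0=c(0)$. One then takes $U=\{(\alpha,z):c(\alpha)\le z\le\max c\}$ and $g=\ell_0(x)z$.
\end{remark}

Let $W$ be a Brownian motion and let $\Pi_l$ be Poisson measures on $\R_+^2$ with Lebesgue intensity, all independent. A stochastic control is a predictable $U$-valued process $u$. For $\eps>0$, the state $X$ is defined by requiring that $(X,u)$ be driven by $\eps M^\eps$, where
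\begin{equation}\label{noise}
M^\eps_t=M^\eps_0+\int_0^t\sigma(X_s)\,dW_s
+\eps\sum_le_l\int_0^t\!\!\int_0^\infty\one_{\{z\le\eps^{-2}r_l(X_{s-},u_s)\}}\big(\Pi_l(ds,dz)-ds\,dz\big).
\end{equation}
The vector $M^\eps_0$ is deterministic and tends to $0$; it allows the initial state to be rounded to a lattice. Only finitely many Poisson points matter, and between them $X$ solves an It\^o equation with Lipschitz coefficients. There is therefore a unique strong solution, also for feedbacks that are Lipschitz in $X_{t-}$. The martingale $M^\eps$ has jumps of size $O(\eps)$ and satisfies
\begin{equation}\label{bracket}
\langle M^\eps\rangle_t=\int_0^ta(X_s,u_s)\,ds,\quad a:=\sigma\sigma^\top+\sum_lr_le_le_l^\top,\qquad \E\|M^\eps\|^2\le C.
\end{equation}
Throughout, $C$ denotes constants that do not depend on $\eps$ or on the control.

\subsection{The Control Problems}

\begin{problem}\label{Prob1}
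Minimize $\uJ(x,u)$ over noise-free pairs such that $\oJ(x)\le h_0$. The value is $\uV(x_0;h_0)$.
\end{problem}

\begin{problem}\label{Prob2}
Minimize $\E\,\oJ(X)$ over stochastic controls such that $\uJ(X,u)\le g_0$ almost surely. The value is $\oV^\eps(x_0;g_0)$.
\end{problem}

\begin{ass}\label{ass2}
One has $h_0>h(x_0)$. Problem \ref{Prob1} has a unique optimal pair $(x^*,u^*)$, and $g_0:=\uV(x_0;h_0)>0$.
\end{ass}

Let $\cC:=\{t:h(x^*(t))=h_0\}\subset(0,T]$ be the contact set, and let $A:=\partial_xf(x^*,u^*)$. To a number $\lambda\ge0$ and a finite measure $\mu\ge0$ on $\cC$, we associate the costate and the switching function
\begin{equation}\label{adjoint}
\begin{aligned}
p(t)&=\int_t^T\big(A^\top p+\lambda\nabla_xg(x^*,u^*)\big)\,ds+\int_{(t,T]}\nabla h(x^*)\,d\mu,\\
\varphi&=\lambda\ell(x^*)+F(x^*)^\top p.
\end{aligned}
\end{equation}
For $\tau\in[0,T)$, we call $(\lambda,\mu)$ a \emph{multiplier on} $(\tau,T]$ if $\mu$ is carried by $\cC\cap(\tau,T]$ and
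\begin{equation}\label{PMP}
\varphi(t)\cdot(v-u^*(t))\ge0\qquad\text{for all }v\in U\text{ and a.e. }t\in(\tau,T).
\end{equation}

\begin{ass}\label{ass3}\leavevmode
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item There is a multiplier $(\lambda,\mu)$ on $(0,T]$ with $\lambda>0$ and $\mu(\cC)=1$. Every multiplier on $(0,T]$ is a multiple of it.
\item For each $\tau\in(0,T)$, every multiplier on $(\tau,T]$ is a multiple of $(\lambda,\mu|_{(\tau,T]})$.
\end{enumerate}
\end{ass}

Under Assumptions \ref{ass2} and \ref{ass3}(i), the only noise-free pair with $\oJ\le h_0$ and $\uJ\le g_0$ is $(x^*,u^*)$, and its peak equals $h_0$. Hence $\oV(x_0;g_0)=h_0$, in agreement with \cite{GR}.

For any multiplier on $(0,T]$, the choice $v=0$ in \eqref{PMP} gives $\lambda g(x^*,u^*)\le C|p|$. Assumption \ref{ass1}.3 and Gronwall's lemma then yield
\begin{equation}\label{pbound}
|p(t)|\le C\mu((t,T])\quad\text{for all }t,\qquad \lambda g(x^*(t),u^*(t))\le C\mu((t,T])\quad\text{a.e.}
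\end{equation}
Let $t_-$ and $t_+$ be the first and last points of the support of $\mu$. By \eqref{pbound}, $p=0$ on $[t_+,T]$. For a continuous path $w$ with $w(0)=0$, we set $\int p\cdot dw:=-\int_{(0,T]}w\cdot dp$. This is a bounded linear functional of $w$.

Let $M$ be the continuous Gaussian martingale with $M_0=0$ and bracket $\int_0^ta(x^*,u^*)\,ds$. Put
\[
B_t:=\int_0^tp\cdot dM,\qquad \Sigma(t):=\int_t^Tp^\top a(x^*,u^*)\,p\,ds,\qquad q(t):=\frac1{\mu([t,T])}.
\]
We call \emph{ratchet} an adapted, right-continuous, non-decreasing real process $y$ on $[0,T]$ with $y_0$ and $y_T$ integrable.

\begin{problem}\label{Prob3}
Minimize $\E y_T$ over ratchets such that $\int y\,d\mu\ge B_T$ almost surely. The value is $\kappa$.
\end{problem}

In Problem \ref{Prob3} we allow any filtered space $(\cG_t)$ carrying a continuous martingale $B$ with $B_0=0$ and bracket $\Sigma(0)-\Sigma(t)$. By L\'evy's theorem, the increments of $B$ are Gaussian and independent of the past. Thus $\kappa$ depends only on $\mu$ and $\Sigma$.

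One should think of $h_0+\eps y_t$ as the cap in force at time $t$. Since
\begin{equation}\label{parts}
\int y\,d\mu=y_0+\int_{(0,T]}\mu([t,T])\,dy_t,
\end{equation}
covering one more unit of $B_T$ at time $t$ requires the cap to rise by $q(t)$. This price increases while the uncertainty $\Sigma(t)$ decreases.

On a grid the problem has an explicit solution. Let $\pi=\{0=s_0<\dots<s_L=s\}$ with $s<t_+$, and put $q_j:=q(s_j)$, so that $q_0=1$. Starting from $\phi_L(z):=q_L\one_{\{z<0\}}$ and $b_L:=0$, define backwards
\[
\psi_j(z):=\E\,\phi_{j+1}(z-B_{s_{j+1}}+B_{s_j}),\quad \phi_j:=\min(q_j,\psi_j),\quad b_j:=\sup\{z:\psi_j(z)>q_j\},
\]
with $\sup\emptyset=-\infty$. Finally, set
\[
\kappa_\pi:=\int_\R\big(\phi_0(z)-\one_{\{z<0\}}\big)\,dz.
\]
The integral converges because $\PP(B_s>z)\le\phi_0(z)\le\min(1,q_L\PP(B_s>z))$. For $K>0$, the \emph{reserve rule} is the ratchet
\begin{equation}\label{rule}
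y_t=R_0+\sum_{j\ge1,\ s_j\le t}q_j(R_j-R_{j-1}),\qquad R_j:=\max\Big(-K,\ \max_{i\le j}(B_{s_i}+b_i)\Big).
\end{equation}
It raises the cap just enough to keep the reserve $R_j-B_{s_j}$ at or above $b_j$.

\begin{proposition}\label{PropGrid}
The rule \eqref{rule} satisfies $\int y\,d\mu\ge B_s$, and $\E y_T\to\kappa_\pi$ as $K\to\infty$. Moreover, for each $s\in(0,t_+)$, the infimum $\kappa_s$ of $\kappa_\pi$ over the grids ending at $s$ satisfies $\kappa_s\le\kappa$.
\end{proposition}

\begin{proof}
Consider any ratchet that moves only at grid times and satisfies $\int y\,d\mu\ge B_s$. It is given by the first formula of \eqref{rule}, for some adapted non-decreasing sequence $(R_j)$ with $R_L=\int y\,d\mu$. For $z\in\R$, let $\iota(z):=\min\{j:R_j>z\}$, with $\min\emptyset=\infty$ and $q_\infty:=0$. Then
\[
y_T=\int_\R\big(q_{\iota(z)}-\one_{\{z<0\}}\big)\,dz.
\]
The stopping time $\iota(z)$ is finite on $\{B_s>z\}$. Backward induction therefore gives
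\[
\E[q_{\iota(z)}\mid\cG_{s_j}]\ge\phi_j(z-B_{s_j})\qquad\text{on }\{\iota(z)\ge j\},
\]
and so $\E y_T\ge\kappa_\pi$. Each $\psi_j$ is non-increasing and right-continuous, hence $\{\psi_j>q_j\}=(-\infty,b_j)$. For the rule \eqref{rule}, the induction thus gives equalities when $z\ge-K$. It follows that $\E y_T=\kappa_\pi+\int_{-\infty}^{-K}(1-\phi_0)\,dz$. Also $R_L\ge B_s$, since $b_L=0$.

Now let $y$ be feasible for Problem \ref{Prob3}. Let $y'$ equal $y$ on $[0,s)$ and $\E[y_T\mid\cG_s]$ on $[s,T]$. Then $y'$ is a ratchet, $\E y'_T=\E y_T$, and $\int y'd\mu\ge\E[\int y\,d\mu\mid\cG_s]\ge B_s$. Choose a grid with $\mu((s_j,s_{j+1}))\le\delta$ for all $j$, and freeze $y'$ between grid times. This lowers $\int y'd\mu$ by at most $\delta(y'_T-y_0)$. An additional jump of size $\delta q(s)(y'_T-y_0)$ at time $s$ restores the constraint. Hence $\kappa_s\le\E y_T+\delta q(s)\E(y_T-y_0)$, and we let $\delta\to0$.
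\end{proof}

We end this section with two elementary facts on the dynamics.

\begin{proposition}\label{PropBasic}
Let Assumptions \ref{ass1} and \ref{ass2} hold.
\begin{enumerate}
\item Let $(x',u')$ be driven by $w'$, and let $\theta\in[0,1]$. Let $(x,u)$ be driven by $w$ with the feedback $u=\theta e^{-c_0|x-x'|}u'$. Then $u$ takes values in $U$, and
\[
\uJ(x,u)\le\theta\,\uJ(x',u'),\qquad \|x-x'\|\le C\big(\|w-w'\|+1-\theta\big).
\]
\item Let $(x_j,u_j)$ be driven by $w_j$, with $\|w_j\|\to0$, $\limsup\oJ(x_j)\le h_0$ and $\limsup\uJ(x_j,u_j)\le g_0$. Then $x_j\to x^*$ uniformly and $u_j\to u^*$ weakly in $\mathbb{L}^2$. Consequently, if stochastic controls are such that $(\oJ-h_0)^+$ and $(\uJ-g_0)^+$ tend to $0$ in probability as $\eps\to0$, then $M^\eps$ converges in law to $M$.
\end{enumerate}
\end{proposition}

\begin{proof}
1. The set $U$ is convex and contains $0$. Assumption \ref{ass1}.3 gives $g(x,u')\le e^{c_0|x-x'|}g(x',u')$, and $g$ is linear in $u$. This proves the first inequality. The second follows from $|u-u'|\le C(|x-x'|+1-\theta)$ and Gronwall's lemma.

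2. The controls form a weakly compact set, and the paths $x_j-w_j$ are equi-Lipschitz. Since $f$ and $g$ are affine in $u$, every limit point is a noise-free pair with $\oJ\le h_0$ and $\uJ\le g_0$. It must be $(x^*,u^*)$.

In the stochastic case we apply this along almost surely convergent subsequences. As $a$ is affine in $u$, we get $\langle M^\eps\rangle_t\to\langle M\rangle_t$ in probability. Martingales with uniformly vanishing jumps, whose continuous brackets converge in probability to a continuous deterministic function, converge in law to the Gaussian martingale with that bracket \cite[Theorem 7.1.4]{EK}.
\end{proof}

\section{The Main Results}\label{SecMain}

\subsection{The Duality Gap}

For $\theta\in(0,1)$ and a standard Gaussian variable $G$, let
\[
\mathcal E(\theta):=\min_{c\in\R}\big(c+\theta^{-1}\E(G-c)^+\big).
\]
This is the mean of $G$ over its upper tail of probability $\theta$, so it is positive.

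\begin{theorem}\label{ThMain}
Let Assumptions \ref{ass1}, \ref{ass2} and \ref{ass3}\textnormal{(i)} hold, and let $g^\eps=g_0+o(\eps)$.
\begin{enumerate}
\item One has
\[
\liminf_{\eps\to0}\frac{\oV^\eps(x_0;g^\eps)-h_0}{\eps}\ge\kappa\ge0.
\]
\item Whenever $0<\mu((t,T])<1$, one has $\kappa\ge\sqrt{\Sigma(t)}\;\mathcal E\big(\mu((t,T])\big)$. Moreover, $\kappa>0$ if and only if $\Sigma(t_-)>0$.
\end{enumerate}
Suppose in addition that Assumption \ref{ass3}\textnormal{(ii)} holds.
\begin{enumerate}[resume]
\item The constant $\kappa$ is finite, and
\[
\oV^\eps(x_0;g^\eps)=h_0+\kappa\,\eps+o(\eps).
\]
It is approached by reserve rules: $0\le\kappa-\kappa_s\le C\sqrt{t_+-s}$ for $0<s<t_+$.
\item There are stochastic controls such that $\E\,\uJ(X,u)\le g_0$ for small $\eps$ and $\E\,(\oJ(X)-h_0)^+=o(\eps)$.
\end{enumerate}
\end{theorem}

The proof rests on three lemmas. The first concerns the linearized system. For a bounded measurable $v$ and a continuous $w$ with $w(0)=0$, let
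\begin{equation}\label{lin}
\begin{gathered}
\xi(t)=\int_0^t\big(A\xi+F(x^*)v\big)\,ds+w(t),\\
\eta:=\nabla h(x^*)\cdot\xi,\qquad \zeta:=\int_0^T\big(\nabla_xg(x^*,u^*)\cdot\xi+\ell(x^*)\cdot v\big)\,dt.
\end{gathered}
\end{equation}
Let $(\lambda',\mu')$ be any pair, with $p'$ and $\varphi'$ given by \eqref{adjoint}. Integration by parts in $p'\cdot\xi$ gives
\begin{equation}\label{identity}
\int\eta\,d\mu'+\lambda'\zeta=\int_0^T\varphi'\cdot v\,dt+\int p'\cdot dw.
\end{equation}
Let $\mathcal V_\tau$ be the convex cone of the functions $k(\tilde u-u^*)$, where $k\ge0$ and $\tilde u$ is a deterministic control equal to $u^*$ on $[0,\tau]$.

\begin{lemma}\label{LemLin}
Let $\tau=0$ under Assumption \ref{ass3}\textnormal{(i)}, or $\tau\in[0,T)$ under the whole of Assumption \ref{ass3}. Let $w$ be continuous and null on $[0,\tau]$, and let $y$ be real, continuous and null on $\cC\cap[0,\tau]$. For every $\delta>0$ there is $v\in\mathcal V_\tau$ such that
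\[
\eta\le y+\delta\quad\text{on }\cC,\qquad \lambda\zeta\le\int p\cdot dw-\int y\,d\mu+\delta.
\]
\end{lemma}

\begin{proof}
Put $c:=\int p\cdot dw-\int y\,d\mu$, and suppose that no such $v$ exists. The points
\[
\big((\eta-y-\delta)|_{\cC},\ \zeta-(c+\delta)/\lambda\big),\qquad v\in\mathcal V_\tau,
\]
then form a convex subset of $C(\cC)\times\R$ that misses the open negative cone. The Hahn--Banach theorem provides a nonzero pair $(\mu',\lambda')\ge0$ that is non-negative on this set. By \eqref{identity}, for every $v\in\mathcal V_\tau$,
\begin{equation}\label{sep}
\int_\tau^T\varphi'\cdot v\,dt+\int p'\cdot dw-\int y\,d\mu'-\frac{\lambda'}{\lambda}c\ \ge\ \delta\Big(\mu'(\cC)+\frac{\lambda'}\lambda\Big)>0.
\end{equation}
The left-hand side depends on $\mu'$ only through its restriction to $(\tau,T]$. As $\mathcal V_\tau$ is a cone, $\int\varphi'\cdot v\,dt\ge0$ for all $v\in\mathcal V_\tau$, which is equivalent to \eqref{PMP}. So $(\lambda',\mu'|_{(\tau,T]})$ is a multiplier on $(\tau,T]$, and it equals $(\lambda'/\lambda)(\lambda,\mu|_{(\tau,T]})$. The left-hand side of \eqref{sep} then vanishes for $v=0$, which is a contradiction.
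\end{proof}

The second lemma shows that the constraint of Problem \ref{Prob3} holds path by path.

\begin{lemma}\label{LemPath}
Let $\eps_j\downarrow0$, and let $(x_j,u_j)$ be driven by $\eps_jw_j$, where $w_j$ converges uniformly to a continuous path $w$ with $w(0)=0$. Suppose that, for a continuous function $y$,
\[
\uJ(x_j,u_j)\le g_0+o(\eps_j),\qquad h(x_j(t))\le h_0+\eps_jy(t)\quad\text{for all }t.
\]
Then, under Assumptions \ref{ass1}, \ref{ass2} and \ref{ass3}\textnormal{(i)}, $\int y\,d\mu\ge\int p\cdot dw$.
\end{lemma}

\begin{proof}
The argument is of a kind familiar in sensitivity analysis \cite{BS}. Suppose that $\int y\,d\mu+4\delta\le\int p\cdot dw$ with $\delta>0$. Apply Lemma \ref{LemLin} with $\tau=0$ to the data $(-w,-y-2\delta)$. We obtain $v=k(\tilde u-u^*)$ such that the solution of \eqref{lin} with forcing $-w$ satisfies
\[
\eta\le-y-\delta\quad\text{on }\cC,\qquad\lambda\zeta\le-\delta.
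\]
For large $j$, $u'_j:=u_j+\eps_jk(\tilde u-u_j)$ is a control. Let $x'_j$ be its noise-free trajectory, and put $\xi_j:=(x'_j-x_j)/\eps_j$. Then
\[
\xi_j(t)=\int_0^t\big(A_j\xi_j+kF(x'_j)(\tilde u-u_j)\big)\,ds-w_j(t),\qquad A_j:=\int_0^1\partial_xf(x_j+\theta\eps_j\xi_j,u_j)\,d\theta.
\]
The $\xi_j$ are bounded by Gronwall's lemma, so the $\xi_j+w_j$ are equi-Lipschitz. By Proposition \ref{PropBasic}.2, $x_j$ and $x'_j$ tend uniformly to $x^*$, while $u_j\to u^*$ and $A_j\to A$ weakly. Every uniform limit point of $(\xi_j)$ therefore solves the equation of $\xi$, and $\xi_j\to\xi$ uniformly. The same computation gives
\[
\uJ(x'_j,u'_j)=\uJ(x_j,u_j)+\eps_j(\zeta+o(1)),\qquad h(x'_j)=h(x_j)+\eps_j(\eta+o(1)),
\]
the last expansion being uniform in time.

For large $j$, the cost of $u'_j$ is thus less than $g_0$. Moreover $h(x'_j)\le h_0$ on the open neighbourhood $\{\eta+y<-\delta/2\}$ of $\cC$. On the complement of this set, $h(x^*)$ stays away from $h_0$, so $h(x'_j)\le h_0$ there as well. This contradicts $\uV(x_0;h_0)=g_0$.
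\end{proof}

The third lemma turns a prescribed cap into a non-anticipating control. We call \emph{elementary} a map that sends a path $\omega$ to a finite sum $\sum_j\alpha_j(\omega)\chi_j(\cdot)$ of the following kind. Each $\chi_j$ is continuous and null on some interval $[0,\tau_j]$ with $\tau_j<T$. Each $\alpha_j(\omega)$ is a bounded continuous function of finitely many values $\omega(t)$ with $t\le\tau_j$. A real-valued elementary map may also have a constant term.

\begin{lemma}\label{LemReal}
Let Assumptions \ref{ass1}--\ref{ass3} hold. Let $\hat w$ and $\hat y$ be elementary, with values in $\R^n$ and $\R$, and let $\delta>0$. For small $\eps$ there is a stochastic control, using only the past of $X$, such that almost surely
\begin{align}
\oJ(X)&\le h_0+\eps\big(\max_t\hat y_t+\delta+C\|M^\eps-\hat w\|\big),\label{real1}\\
\lambda\big(\uJ(X,u)-g_0\big)&\le\eps\Big(\int p\cdot d\hat w-\int\hat y\,d\mu+\delta\Big),\label{real2}\\
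\|X-x^*\|&\le C'\eps\,(1+\|M^\eps\|).\label{real3}
\end{align}
Here $\hat w$ and $\hat y$ are evaluated at $M^\eps$. Unlike $C'$, the constant $C$ does not depend on $(\hat w,\hat y,\delta)$.
\end{lemma}

\begin{proof}
Splitting the coefficients into positive and negative parts, write $(\hat w,\hat y)=\sum_j\alpha_j\,(w_j,y_j)$ with $\alpha_j\ge0$. The constant term is given $\tau_j=0$. Choose $\delta'>0$ with $4\delta'\sup\sum_j\alpha_j\le\delta$. For each $j$, Lemma \ref{LemLin} provides $v_j\in\mathcal V_{\tau_j}$ for the data $(w_j,y_j)$ and the tolerance $\delta'$. Let $(\xi_j,\eta_j,\zeta_j)$ be the corresponding solution of \eqref{lin}.

For small $\eps$, $\hat u:=u^*+\eps\sum_j\alpha_jv_j$ is a convex combination of controls. Let $(\hat X,\hat u)$ be driven by $\eps\hat w$. The $\alpha_j$ are bounded, so uniformly in time and in their values
\[
\hat X=x^*+\eps\sum_j\alpha_j\xi_j+O(\eps^2),\qquad \uJ(\hat X,\hat u)=g_0+\eps\sum_j\alpha_j\zeta_j+O(\eps^2).
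\]
Hence $(\hat X,\hat u)$ satisfies \eqref{real2}. On the neighbourhood $\bigcap_j\{\eta_j<y_j+2\delta'\}$ of $\cC$, we have $h(\hat X)\le h_0+\eps(\hat y+\delta)$. Outside it, $h(\hat X)$ stays below $h_0$ by a fixed amount. Thus $\oJ(\hat X)\le h_0+\eps(\max\hat y+\delta)$ for small $\eps$.

In the noisy system we apply the feedback
\[
u_t:=e^{-c_0|X_{t-}-\hat X_t|}\,\hat u_t,\qquad\text{with }\alpha_j=\alpha_j(M^\eps).
\]
The path $M^\eps$ is recovered from the past of $X$ through \eqref{dyn}. The coefficient $\alpha_j$ is known at time $\tau_j$ and is used only afterwards. The closed loop is therefore well defined, successively on the intervals between the times $\tau_j$. Proposition \ref{PropBasic}.1 gives $\uJ(X,u)\le\uJ(\hat X,\hat u)$ and $\|X-\hat X\|\le C\eps\|M^\eps-\hat w\|$. The three estimates follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThMain}]
1. A feasible ratchet satisfies $y_T\ge B_T$, so $\kappa\ge0$. We may assume that the lower limit is less than $+\infty$. Take a sequence $\eps\to0$ that realizes it, and feasible controls that are $\eps^2$-optimal. Put
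\[
Y^\eps_t:=\eps^{-1}\Big(\sup_{s\le t}h(X_s)-h_0\Big).
\]
Apply Proposition \ref{PropBasic}.1 pathwise, with $(x',u')=(X,u)$, $w=0$ and $\theta=g_0/(g_0+\eps)$. For small $\eps$ it produces a noise-free pair of cost at most $g_0$, whose peak is therefore at least $h_0$. Hence
\begin{equation}\label{Ylow}
Y^\eps_T\ge-C(1+\|M^\eps\|).
\end{equation}
It follows that $\E|Y^\eps_T|$ is bounded. By Proposition \ref{PropBasic}.2, $M^\eps$ converges in law to $M$.

Let $D$ be a countable dense subset of $[0,T]$ containing $T$. Give the controls their weak topology, and regard $(Y^\eps_t)_{t\in D}$ as a point of $[-\infty,\infty]^D$. Both spaces are compact and metrizable. Along a subsequence, $(M^\eps,u,(Y^\eps_t)_{t\in D})$ converges in law. By Skorokhod's representation we may assume almost sure convergence, the state being recovered from $(M^\eps,u)$ by \eqref{dyn}. Then $M^\eps\to M$ uniformly and $Y^\eps_t\to Y_t$ for $t\in D$. By \eqref{bracket}, \eqref{Ylow} and Fatou's lemma, $Y_T$ is integrable and $\E Y_T\le\liminf\E Y^\eps_T$.

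Fix $K>0$, and define
\[
y_t:=\max\Big(-K,\inf_{s\in D,\,s>t}Y_s\Big)\quad(t<T),\qquad y_T:=\max(-K,Y_T).
\]
The paths of $y$ are non-decreasing and right-continuous, hence upper semi-continuous. Fix an outcome and a continuous function $\hat y>y$. We claim that $Y^\eps\le\hat y$ on $[0,T]$ for small $\eps$. Otherwise there are times $t_\eps\to t$, along a subsequence, with $Y^\eps_{t_\eps}>\hat y(t_\eps)$. Monotonicity then gives $y_t\ge\hat y(t)$, which is false. Lemma \ref{LemPath} now yields $\int\hat y\,d\mu\ge\int p\cdot dM=B_T$. Letting $\hat y$ decrease to $y$, we get $\int y\,d\mu\ge B_T$.

It remains to check that $y$ does not anticipate. Let $t<t'$, and let $\psi$ be a bounded continuous function of finitely many variables $M^\eps_s$ and $Y^\eps_s$ with $s\in D$ and $s\le t$. Then $\E[(M^\eps_{t'}-M^\eps_t)\psi]=0$, and this passes to the limit by \eqref{bracket}. So the continuous process $M$ is a martingale in the right-continuous filtration generated by $M$ and $Y$, and so is $B$. The process $y$ is adapted to this filtration. Thus $\kappa\le\E\max(-K,Y_T)$, and we let $K\to\infty$.

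\smallskip
2. Let $\theta=\mu((t,T])\in(0,1)$. A feasible ratchet satisfies $B_T\le(1-\theta)y_t+\theta y_T$ and $y_T\ge y_t$. Hence $y_T\ge y_t+\theta^{-1}(B_T-y_t)^+$. Conditioning gives
\[
\E[y_T\mid\cG_t]\ge B_t+\sqrt{\Sigma(t)}\,\mathcal E(\theta),
\]
which proves the inequality. If $\Sigma(t_-)>0$, then $t_-<t_+$ because $\Sigma(t_+)=0$. Any $t$ slightly larger than $t_-$ then shows that $\kappa>0$. If $\Sigma(t_-)=0$, then $B_T=B_{t_-}$. The ratchet equal to $-K$ before $t_-$ and to $\max(-K,B_{t_-})$ from $t_-$ on is feasible, and $K\to\infty$ gives $\kappa=0$.

\smallskip
3. Fix $0<s<s'<t_+$, a grid $\pi$ ending at $s$, and $\delta>0$. By the \emph{ramp on} $[t,t']$ we mean the continuous function equal to $0$ before $t$, equal to $1$ after $t'$, and affine in between. In this step, expectations of elementary maps are taken at the path $M$.

Proposition \ref{PropGrid} provides a rule $y=y_0+\sum_{j\ge1}\Delta_j\one_{[s_j,T]}$ with $y_0$ constant, $\int y\,d\mu\ge B_s$ and $\E y_T\le\kappa_\pi+\delta$. Each $\Delta_j\ge0$ is an integrable function of $M|_{[0,s_j]}$. As $M$ is continuous, $\Delta_j$ can be approximated in $\mathbb{L}^1$ by a bounded continuous non-negative function of finitely many $M_t$ with $t\le\tau_j<s_j$. Replace $\Delta_j$ by such a function, and replace $\one_{[s_j,T]}$ by the ramp on $[\tau_j,s_j]$, which is larger. We obtain a non-decreasing elementary $\tilde y$ with
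\begin{equation}\label{ytilde}
\E\tilde y_T\le\kappa_\pi+2\delta,\qquad q(s')\,\E\Big(B_s-\int\tilde y\,d\mu\Big)^+\le\delta.
\end{equation}

Next we approximate the noise, ignoring it on $(s,t_+)$. Let $t_i=iT/L'$, let $\chi_i$ be the ramp on $[t_i,t_{i+1}]$, and let $P_K$ be the projection onto the ball of radius $K$. Set
\begin{equation}\label{what}
\hat w(\omega):=\sum_{0<i<L',\ t_i\notin(s,t_+)}P_K\big(\omega(t_i)-\omega(t_{i-1})\big)\,\chi_i.
\end{equation}
Put $\tilde M_t:=M_{t\wedge s}+M_{t\vee t_+}-M_{t_+}$. Letting $K\to\infty$ and then $L'\to\infty$, dominated convergence gives $\E\|\hat w-\tilde M\|\to0$. Since $p=0$ on $[t_+,T]$, we have $\int p\cdot d\tilde M=B_s$. Doob's inequality gives $\E\|M-\tilde M\|\le C\sqrt{t_+-s}$. We can therefore fix $K$ and $L'$ so that
\begin{equation}\label{wgood}
q(s')\,\E\Big|\int p\cdot d\hat w-B_s\Big|\le\delta,\qquad \E\|M-\hat w\|\le\delta+C\sqrt{t_+-s}.
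\end{equation}

Only the terms with $t_i\le s$ contribute to $\int p\cdot d\hat w$. If $\chi$ is the ramp on $[s,s']$, the map
\[
\hat y:=\tilde y+2\delta+q(s')\Big(\int p\cdot d\hat w-\int\tilde y\,d\mu\Big)^+\chi
\]
is thus elementary and non-decreasing. For every path it satisfies $\int\hat y\,d\mu\ge\int p\cdot d\hat w+2\delta$. By \eqref{ytilde} and \eqref{wgood}, $\E\hat y_T\le\kappa_\pi+6\delta$.

Take the control of Lemma \ref{LemReal}. By \eqref{real2}, its cost is almost surely at most $g_0-\delta\eps/\lambda$, which is less than $g^\eps$ for small $\eps$. By \eqref{real1} and Proposition \ref{PropBasic}.2, $M^\eps$ converges in law to $M$. The functional of $M^\eps$ in \eqref{real1} is continuous at continuous paths and grows at most linearly. By \eqref{bracket}, its expectation converges. Hence
\[
\limsup_{\eps\to0}\frac{\oV^\eps(x_0;g^\eps)-h_0}\eps\le\kappa_\pi+C\delta+C\sqrt{t_+-s},
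\]
with $C$ independent of $(s,\pi,\delta)$. Let $\delta\to0$ and minimize over $\pi$. The upper limit is then at most $\kappa_s+C\sqrt{t_+-s}$. It is at least $\kappa$ by point 1, and $\kappa_s\le\kappa$ by Proposition \ref{PropGrid}. This gives the bound on $\kappa-\kappa_s$, and the expansion follows as $s\uparrow t_+$.

\smallskip
4. Define $\hat w$ by \eqref{what}, now keeping all the indices $0<i<L'$. We can arrange that $\E\|M-\hat w\|\le\delta$ and $|\E\int p\cdot d\hat w|<\delta$. Apply Lemma \ref{LemReal} with $\hat y=2\delta$. As above, $M^\eps$ converges in law to $M$. For small $\eps$ we get $\E\,\uJ\le g_0$ and $\E(\oJ-h_0)^+\le C\delta\eps$. It remains to let $\delta$ tend to $0$ slowly with $\eps$.
\end{proof}

\subsection{Criteria for uniqueness of the multiplier}

Assumption \ref{ass3} follows from the shape of the optimal trajectory in the two situations below. We write $L_f$ for the Lie derivative along $f$.

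\begin{proposition}\label{PropCriteria}
Under Assumptions \ref{ass1} and \ref{ass2}, each of the following conditions implies Assumption \ref{ass3}.
\begin{enumerate}
\item $U=[0,\overline u]$, and $\cC$ is a finite union of disjoint intervals of positive length. On $\cC$, one has $\nabla h(x^*)\cdot F(x^*)<0$ everywhere and $0<u^*<\overline u$ almost everywhere. Moreover $u^*<\overline u$ almost everywhere on a left neighbourhood of each interval.
\item The system is as in Remark \ref{RemConvex}, with $f_0,f_1,h$ smooth and $c$ of class $C^1$. The optimal input $\alpha^*$ lies almost everywhere in the interior of its interval. For some $d\ge1$, $L_{f_1}L_{f_0}^jh\equiv0$ for $j<d-1$, and $L_{f_1}L_{f_0}^{d-1}h$ does not vanish along $x^*$.
\end{enumerate}
\end{proposition}

\begin{proof}
We shall prove that two multipliers on $(\tau,T]$ with the same $\lambda$ coincide. This is sufficient. Indeed, the maximum principle with state constraints \cite[Chapter 9]{Vinter} provides a nonzero multiplier $(\lambda,\mu)$ on $(0,T]$. Comparing it with $(0,0)$ shows that $\lambda>0$. Then \eqref{pbound} and $g_0>0$ show that $\mu\ne0$. Finally, any multiplier $(\lambda',\mu')$ on $(\tau,T]$ must equal $(\lambda'/\lambda)(\lambda,\mu|_{(\tau,T]})$.

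Let $\nu$ be the difference of the two measures, and write $f_1=F$ in the first case. Let $\Psi$ be the resolvent of $A$, and put
\[
\mathcal K(s,t):=\nabla h(x^*(s))^\top\Psi(s,t)f_1(x^*(t)).
\]
Where the input is interior, \eqref{PMP} determines $p\cdot f_1(x^*)$ from $\lambda$. Hence, for almost every such time $t>\tau$,
\begin{equation}\label{volterra}
\int_{(t,T]}\mathcal K(s,t)\,\nu(ds)=0.
\end{equation}

1. Let $t_e>\tau$ be the left end of one of the intervals. For either multiplier, $\varphi\ge0$ just before $t_e$ and $\varphi=0$ just after. On the other hand, $\varphi(t_e-)-\varphi(t_e+)$ is the mass of $\{t_e\}$ times $\mathcal K(t_e,t_e)<0$. So neither measure charges $t_e$. With $\bar\nu(t):=\nu((t,T])$, equation \eqref{volterra} reads
\[
\mathcal K(t,t)\,\bar\nu(t)+\int_t^T\partial_s\mathcal K(s,t)\,\bar\nu(s)\,ds=0\qquad\text{for a.e. }t\in\cC,\ t>\tau.
\]
Gronwall's lemma gives $\bar\nu=0$ on the last interval. Since its left end carries no mass, $\bar\nu$ vanishes back to the preceding interval. Repeating the argument gives $\nu=0$.

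2. Consider $\dot\xi=A\xi+f_1(x^*)v$ with $\xi(0)=0$, and $\eta=\nabla h(x^*)\cdot\xi$. Then $\eta^{(j)}=\nabla L_{f_0}^jh(x^*)\cdot\xi$ for $j<d$. Moreover $\eta^{(d)}$ is the sum of a bounded linear form in $\xi$ and of $L_{f_1}L_{f_0}^{d-1}h(x^*)\,v$. Solving for $v$, we can realize as $\eta$ any smooth function null on $[0,\tau]$, with $v$ bounded and null on $[0,\tau]$. Since $\eta(s)=\int_0^s\mathcal K(s,t)v(t)\,dt$, equation \eqref{volterra} gives $\int\eta\,d\nu=0$. Hence $\nu=0$.
\end{proof}

\begin{remark}
These criteria do not cover a contact reached through an arc of saturated braking, as happens in \cite[Section 4]{GR} when the maximal confinement is weak. We do not claim the expansion in that case. Points 1 and 2 of Theorem \ref{ThMain} remain available whenever Assumption \ref{ass3}\textnormal{(i)} holds.
\end{remark}

\subsection{Explicit values of the gap}

Here we regard Problem \ref{Prob3} as a function of its data. We assume that $\Sigma$ is positive on $[t_-,t_+)$ and null at $t_+$, and we put $\rho(t):=\Sigma(t)/\Sigma(t_-)$. Let $He_j$ be the Hermite polynomials, defined by
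\[
H_j(z):=He_j(z)e^{-z^2/2}=(-d/dz)^je^{-z^2/2}.
\]

\begin{proposition}\label{PropHermite}
Let $k\ge2$ be an integer, let $z_k$ be the largest zero of $He_k$, and put $c_k:=kz_k/(k-1)$.
\begin{enumerate}
\item If $q\le\overline\theta\rho^{-k/2}$ on $[t_-,t_+)$ for some $\overline\theta\ge1$, then $\kappa\le\overline\theta c_k\sqrt{\Sigma(t_-)}$.
\item Let $\underline\theta\in[0,1]$ and $\rho_0\in(0,1)$. Suppose that $q-1\ge\underline\theta(\rho^{-k/2}-1)$ at all times $t\ge t_-$ with $\rho(t)\ge\rho_0$. Then $\kappa\ge\underline\theta\,(c_k-\omega_k(\rho_0))\sqrt{\Sigma(t_-)}$, where the function $\omega_k$ depends only on $k$ and tends to $0$ at $0$.
\end{enumerate}
In particular, $\kappa=c_k\sqrt{\Sigma(t_-)}$ when $q=\rho^{-k/2}$ on $[t_-,t_+)$.
\end{proposition}

\begin{proof}
By scaling we may assume $\Sigma(t_-)=1$. On $[t_-,t_+]$, let
\[
R_t:=\max_{t_-\le s\le t}\big(B_s+z_k\sqrt{\rho(s)}\big),\qquad D_t:=R_t-B_t.
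\]
Thus $D\ge z_k\sqrt\rho$, and the continuous process $R$ increases only when equality holds. The functions
\[
G_j(\rho,z):=\rho^{-(j+1)/2}H_j(z/\sqrt\rho)\big/H_{k-1}(z_k)
\]
satisfy $\partial_\rho G_j=\frac12\partial_z^2G_j$ and $\partial_zG_j=-G_{j+1}$. It\^o's formula gives, on $[t_-,t_+)$,
\begin{equation}\label{ito}
dG_j(\rho(t),D_t)=G_{j+1}(\rho(t),D_t)\,(dB_t-dR_t).
\end{equation}
On the boundary $z=z_k\sqrt\rho$, we have $G_k=0$ and $G_{k-1}=\rho^{-k/2}$. The function $H_{k-1}$ decreases to $0$ on $[z_k,\infty)$. For $z\ge z_k\sqrt\rho$ we therefore have
\[
0<G_{k-1}\le\rho^{-k/2},\qquad 0<G_{k-2}\le C\sqrt\rho\,G_{k-1}.
\]

By \eqref{ito} with $j=k-1$, $\Lambda_t:=G_{k-1}(\rho(t),D_t)$ is a martingale with $\Lambda_{t_-}=1$. By \eqref{ito} with $j=k-2$,
\begin{equation}\label{costR}
\E\int_{t_-}^t\rho^{-k/2}dR=G_{k-2}(1,z_k)-\E\,G_{k-2}(\rho(t),D_t)=\frac{z_k}{k-1}+O\big(\sqrt{\rho(t)}\big).
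\end{equation}
Here we used $He_k(z)=zHe_{k-1}(z)-(k-1)He_{k-2}(z)$ at $z=z_k$.

1. Let $y=-K$ before $t_-$, and $y_t=\max(-K,R_{t_-})+\int_{t_-}^{t\wedge t_+}q\,dR$ from $t_-$ on. By \eqref{parts}, $\int y\,d\mu\ge R_{t_+}\ge B_T$. Since $\E R_{t_-}=z_k$, letting $K\to\infty$ and using \eqref{costR} gives $\kappa\le z_k+\overline\theta z_k/(k-1)\le\overline\theta c_k$.

2. Choose $t_0$ with $\rho(t_0)=\rho_0$, and let $\Lambda'_t:=1-\underline\theta+\underline\theta\Lambda_{(t\vee t_-)\wedge t_0}$. This is a bounded non-negative martingale starting from $1$. The hypothesis and the monotonicity of $q$ give $\Lambda'_t\,\mu([t,T])\le1$ for all $t$. For a feasible ratchet, \eqref{parts} yields
\[
\underline\theta\,\E[\Lambda_{t_0}B_{t_0}]=\E[\Lambda'_TB_T]\le\E\Big[y_0+\int_{(0,T]}\Lambda'_t\,\mu([t,T])\,dy_t\Big]\le\E y_T.
\]
Since $\Lambda=\rho^{-k/2}$ on the support of $dR$, \eqref{costR} gives
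\[
\E[\Lambda_{t_0}B_{t_0}]=z_k+\E\int_{t_-}^{t_0}\Lambda\,dR-\E[\Lambda_{t_0}D_{t_0}]=c_k+O(\sqrt{\rho_0})-\E[\Lambda_{t_0}D_{t_0}].
\]
Finally, splitting according to whether $D_{t_0}\le\rho_0^{1/4}$, we find
\[
\E[\Lambda_{t_0}D_{t_0}]\le\rho_0^{1/4}+C\rho_0^{(1-k)/2}\sup_{z\ge\rho_0^{-1/4}}z\,|H_{k-1}(z)|.
\]
This tends to $0$ with $\rho_0$, and all the constants depend only on $k$.
\end{proof}

For an exact power law, the proof shows that one should keep a reserve of $z_k$ remaining standard deviations. One has $z_2=1$ and $c_2=2$, while $z_4=\sqrt{3+\sqrt6}$. In view of \eqref{pbound}, control systems produce such power laws only as limits. This is why we stated two one-sided estimates.

\section{Illustration on a stochastic epidemic}\label{SecAppl}

Let $S_t$ and $I_t$ be the susceptible and infected fractions of a population of size $N$. Under a predictable confinement $u_t\in[0,1]$, the Markov SIR model has the transitions
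\begin{equation}\label{SIR}
\begin{cases}
(S,I)\to(S-\frac1N,\,I+\frac1N)&\text{at rate }N\beta(1-u)SI,\\[1mm]
(S,I)\to(S,\,I-\frac1N)&\text{at rate }N\gamma I.
\end{cases}
\end{equation}
Put $\bar s:=\gamma/\beta$. The initial state is $(s_0,i_0)+O(1/N)$, where $s_0>\bar s$, $i_0>0$ and $s_0+i_0\le1$. On the infinite horizon, the two value functions are
\begin{align*}
\oV_N(g)&:=\inf\Big\{\E\sup_{t\ge0}I_t:\ \int_0^\infty u\,dt\le g\ \text{a.s.}\Big\},\\
\uV_N(h)&:=\inf\Big\{\E\int_0^\infty u\,dt:\ \sup_{t\ge0}I_t\le h\ \text{a.s.}\Big\}.
\end{align*}

\subsection{The greedy control and its multiplier}

The model \eqref{SIR} has the form \eqref{noise} with $\eps=N^{-1/2}$, $\sigma=0$ and
\[
e_1=(-1,1),\quad r_1=\beta(1-u)si,\qquad e_2=(0,-1),\quad r_2=\gamma i,\qquad f=r_1e_1+r_2e_2.
\]
We take $h(s,i)=i$ and $g=u$. The state stays in the triangle $\{s,i\ge0,\ s+i\le1\}$. We modify the coefficients outside it so that Assumption \ref{ass1} holds. Let
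\[
\Gamma(s):=\int_0^s(1-\bar s/z)^+dz,\qquad \Phi(s,i):=i+\Gamma(s),\qquad \Phi_0:=\Phi(s_0,i_0).
\]
Then
\begin{equation}\label{Phi}
\nabla\Phi\cdot f=-\gamma ui\qquad\text{for }s\ge\bar s.
\end{equation}
Fix a budget $g_0>0$ such that
\begin{equation}\label{h0}
h_0:=\frac{\Phi_0}{1+\gamma g_0}>i_0,
\end{equation}
and define $s_1\in(\bar s,s_0)$ by $\Gamma(s_1)=\gamma g_0h_0$. The greedy control $u^*$ of \cite{AFG,Miclo,MR} is null until $i^*$ reaches $h_0$, at a time $t_-$. It then equals $1-\bar s/s^*$ while $s^*$ decreases from $s_1$ to $\bar s$ at speed $\gamma h_0$. It is null again after the end $t_+$ of this plateau. Its cost is $g_0$.

Fix $T>e^{\gamma g_0}/(\gamma i_0)$. We check Assumption \ref{ass2} on this horizon. Consider a noise-free pair with peak at most $h_0$ and cost at most $g_0$. While $s>\bar s$, one has $(\log i)'\ge-\gamma u$, and so $(s+i)'=-\gamma i\le-\gamma i_0e^{-\gamma g_0}$. Hence $s$ reaches $\bar s$ at a time $\tau<T$. By \eqref{Phi},
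\[
h_0\ge i(\tau)=\Phi_0-\gamma\int_0^\tau ui\,dt\ge\Phi_0-\gamma g_0h_0=h_0.
\]
So the cost equals $g_0$, and $u=0$ almost everywhere on $\{i<h_0\}$.

This last property, together with $i\le h_0$, forces $u=u^*$. Indeed, while $s>\bar s$, the prevalence increases whenever it is below $h_0$, so it stays at $h_0$ once there. When $s\le\bar s$, one has $i'\le-\gamma ui$, so $u=0$ almost everywhere on $\{i=h_0\}$ as well.

Assumption \ref{ass3} now follows from Proposition \ref{PropCriteria}.1. The multiplier is
\[
\lambda=\frac{\gamma h_0}{1+\gamma g_0},\qquad \mu=\frac{\gamma u^*(t)\,dt+\delta_{t_+}}{1+\gamma g_0},\qquad p(t)=\frac{\nabla\Phi(x^*(t))}{1+\gamma g_0}\one_{\{t<t_+\}}.
\]
To verify \eqref{adjoint}, differentiate \eqref{Phi} in the state and note that $\nabla\Phi=\nabla h$ at time $t_+$. Condition \eqref{PMP} holds because $\varphi=\gamma(h_0-i^*)/(1+\gamma g_0)$ before $t_+$ and $\varphi=\lambda$ afterwards.

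On the plateau both rates equal $\gamma h_0$, while $\nabla\Phi\cdot e_1=\bar s/s$ and $\nabla\Phi\cdot e_2=-1$. Writing $s=s^*(t)$, we find, for $t\in[t_-,t_+]$,
\begin{equation}\label{SIRdata}
q(t)=\frac{h_0+\Gamma(s_1)}{h_0+\Gamma(s)},\qquad \Sigma(t)=\frac{s-\bar s^2/s}{(1+\gamma g_0)^2}.
\end{equation}

\subsection{Failure of the duality}

\begin{theorem}\label{ThSIR}
Assume \eqref{h0}, and let $\kappa$ be the value of Problem \ref{Prob3} for the multiplier above.
\begin{enumerate}
\item One has $0<\kappa<\infty$. For every sequence $g_N=g_0+o(N^{-1/2})$,
\[
\oV_N(g_N)=h_0+\kappa N^{-1/2}+o(N^{-1/2}).
\]
\item One has $\uV_N(h_0)\le g_0+o(N^{-1/2})$. Consequently, there are budgets $g_N$ such that $\uV_N(h_0)\le g_N$ and $\sqrt N\,(\oV_N(g_N)-h_0)\to\kappa>0$.
\item If the parameters vary so that $\gamma g_0\to\infty$ and $s_1/\bar s\to1$, then
\[
\kappa\sim\frac43\sqrt{3+\sqrt6}\ \frac{\sqrt{s_1-\bar s^2/s_1}}{1+\gamma g_0}.
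\]
\end{enumerate}
\end{theorem}

\begin{proof}
Write $i^*(T)=h_0-3c$ with $c>0$, and note that $s^*(T)<\bar s$. Suppose that $S_T\le\bar s$ and $I_T\le h_0-2c$. Under any control, $I$ is then a supermartingale after $T$. It makes at most $2N$ jumps of size $1/N$, so its martingale part has variance at most $2/N$. On this event, Doob's inequality gives
\begin{equation}\label{tail}
\PP\Big(\sup_{t\ge T}I_t>h_0-c\ \Big|\ \mathcal F_T\Big)\le C/N,
\end{equation}
where $\mathcal F_T$ denotes the past up to time $T$.

\smallskip
1. Since $\Sigma(t_-)>0$, Theorem \ref{ThMain} gives $0<\kappa<\infty$. It also gives the lower bound, by restricting controls to $[0,T]$. For the upper bound, extend by $0$ the controls built in the proof of Theorem \ref{ThMain}.3. By \eqref{real3}, outside an event of probability $O(1/N)$ we have $S_T\le\bar s$, $I_T\le h_0-2c$ and $\sup_{t\le T}I_t\ge h_0-c$. By \eqref{tail} and $I\le1$, extending the horizon changes the expected peak by $O(1/N)$.

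\smallskip
2. Let $h_N:=\lfloor Nh_0\rfloor/N$ and $u_t:=\one_{\{I_{t-}=h_N\}}$. For large $N$, this control keeps $I\le h_N$ at all times. Let $\mathcal L^u$ be the generator of \eqref{SIR}. A recovery changes $\Phi$ by $-1/N$, and an infection changes it by $\int_{s-1/N}^s\min(1,\bar s/z)\,dz$. Hence
\[
\mathcal L^u\Phi\le-\gamma ui+Ci/N.
\]
Fix $\delta>0$ and put $a_N:=\delta N^{-1/2}$. Let $\chi$ be the convex function that is null on $(-\infty,-a_N]$ and has derivative $\min(1,(1+z/a_N)^+)$. When $u=1$, we have $\Phi\ge i=h_N$, so that $\chi'(\Phi-h_N)=1$. For large $N$, Taylor's formula gives
\[
\mathcal L^u\chi(\Phi-h_N)\le-\gamma h_Nu+\frac{Ci}N\Big(1+\frac1{a_N}\one_{\{|\Phi-h_N|\le2a_N\}}\Big).
\]
The process $\gamma\int_0^tI\,ds$ compensates the fraction recovered since time $0$. So $\int_0^\infty I\,dt$ is bounded in $\mathbb{L}^2$, uniformly in $N$. Since $\chi\ge0$, Dynkin's formula yields
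\begin{equation}\label{dynkin}
\gamma h_N\,\E\int_0^\infty u\,dt\le\gamma g_0h_0+\frac{a_N}2+\frac CN+\frac{C\,\E Z_N}{Na_N},
\end{equation}
where $Z_N:=\int_0^\infty I_t\one_{\{|\Phi(S_t,I_t)-h_N|\le2a_N\}}dt$.

We claim that $\E Z_N\to0$. As in Proposition \ref{PropBasic}.2, every limit point of the controlled paths on $[0,T]$ is a noise-free pair. It satisfies $i\le h_0$ and $\int u(h_0-i)\,dt=0$, so it is $(x^*,u^*)$ by the previous subsection. Thus $(S,I)\to x^*$ uniformly on $[0,T]$, in probability. Now $\Phi(x^*(t))\ne h_0$ for $t\ne t_+$, and \eqref{tail} takes care of the times after $T$. Hence $Z_N\to0$ in probability, and the $\mathbb{L}^2$ bound proves the claim.

As $\delta$ is arbitrary, \eqref{dynkin} gives $\uV_N(h_0)\le g_0+o(N^{-1/2})$. The last assertion follows from point 1 with $g_N:=\max(g_0,\uV_N(h_0))$.

\smallskip
3. Regard $\rho$ as a function of $s\in[\bar s,s_1]$. By \eqref{SIRdata}, the derivative of $\Gamma$ with respect to $\rho^2$ is proportional to $1/\big((s+\bar s)(1+\bar s^2/s^2)\big)$. As $s_1/\bar s\to1$, this is constant up to a factor $1+o(1)$. Hence, uniformly on the plateau,
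\[
\frac{\Gamma(s)}{\Gamma(s_1)}=\rho^2(1+o(1)),\qquad 1-\frac{\Gamma(s)}{\Gamma(s_1)}=(1-\rho^2)(1+o(1)).
\]
It follows that $q\le\Gamma(s_1)/\Gamma(s)\le(1+o(1))\rho^{-2}$. Moreover $h_0/\Gamma(s_1)=1/(\gamma g_0)\to0$. For each fixed $\rho_0$ we thus have, uniformly on $\{\rho\ge\rho_0\}$,
\[
q-1=\frac{\Gamma(s_1)-\Gamma(s)}{h_0+\Gamma(s)}=(1+o(1))(\rho^{-2}-1).
\]
Apply Proposition \ref{PropHermite} with $k=4$, and then let $\rho_0\to0$. This gives $\kappa/\sqrt{\Sigma(t_-)}\to c_4=\frac43\sqrt{3+\sqrt6}$.
\end{proof}

\begin{remark}
The deterministic duality suggests choosing one cap at time $t_-$ and absorbing any shortfall at the end of the plateau. In Problem \ref{Prob3}, the infimum over such ratchets is $\sqrt{\Sigma(t_-)}\,\mathcal E\big(1/(1+\gamma g_0)\big)$, because $\mu(\{t_+\})=1/(1+\gamma g_0)$. In the regime of point 3, the last factor grows like $\sqrt{2\log(\gamma g_0)}$, whereas the optimal factor tends to $c_4\approx3.11$. Raising the cap gradually therefore improves on the best fixed safety margin by an unbounded factor.
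\end{remark}

\end{document}
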